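# Convex conditions for data-based stabilization without a common Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when noisy input-state data determine one linear time-invariant (LTI) dynamic state feedback that stabilizes every system compatible with them. No common Lyapunov function is imposed. We assume that the data have full row rank and that the noise matrix is bounded in an arbitrary induced norm. This covers individual sample bounds, entrywise bounds and nondegenerate quadratic matrix inequalities (QMIs). We give an explicit finite convex program whose solutions yield such a controller, and we prove a converse. Suppose that some LTI controller, of any order, achieves closed-loop spectral radius at most $\rho\in[\frac12,1)$ when the noise bound is multiplied by $C\ell$. Then the program is feasible, with a number of variables and norm constraints polynomial in the dimensions, in $1/(1-\rho)$ and in the logarithm of the signal-to-noise ratio. Here $C$ is a universal constant, $\ell=\log(2/(1-\rho))$ for arbitrary norms, and $\ell=1$ for QMIs. Quadratic stabilization, in contrast, can lose a factor of order $1/(1-\rho)$. We derive linear matrix inequalities with the same guarantees for QMIs and for interval systems with product-form widths. For Euclidean or entrywise bounds on $T$ samples, the corresponding inequalities lose an extra factor $\log T$.

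## 1. Introduction

A finite set of noisy measurements is compatible with many systems, and a controller can be certified from the measurements only if it works for all of them. The informativity framework [2] therefore asks when a single controller stabilizes the whole compatible set.

For noise bounded by a quadratic matrix inequality (QMI), van Waarde, Camlibel, Eising and Trentelman [1], building on [3], settled the *quadratic* version of this question. One linear matrix inequality (LMI) decides whether all compatible systems share a stabilizing gain and a quadratic Lyapunov function.

Two restrictions separate that result from the original question. First, a common Lyapunov function is imposed for tractability and is known to be conservative [1, 4]. Second, a bound on each individual noise sample is only enclosed in a QMI. Without these restrictions one faces robust synthesis for a constant real matrix perturbation. This problem has a convex solution for perturbations of rank one [6]. For higher rank, the standard methods are local [9, 10] or only sufficient [11, 12]. For entrywise bounds, even the analysis problem is NP-hard [8].

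The purpose of this paper is to remove both restrictions for linear time-invariant (LTI) dynamic state feedback, at a bounded cost in noise level. We assume data of full row rank and a noise bound in an induced norm. The main result, Theorem 4.2, gives one convex program in two polynomial matrices $P$ and $L$, with the following properties.

- Every solution gives a controller $LP^{-1}$ that stabilizes all compatible systems.
- The program is feasible if some LTI controller achieves spectral radius at most $\rho\in[\frac12,1)$ at a noise level $C\log(2/(1-\rho))$ times larger. The constant $C$ does not depend on the dimensions, the data, the norms or the order of that controller.
- For Euclidean norms, and hence for nondegenerate QMIs, the logarithm disappears. Informativity for stabilization is then characterized by LMIs up to a universal constant.

The required degree of $P$ and $L$ is $1/(1-\rho)$ times a logarithmic factor. To our knowledge, no earlier convex synthesis condition for real perturbations of arbitrary rank has a converse of this kind.

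The proof rests on a structural fact. A transfer matrix that tolerates all real perturbations in a ball can be large, but only in one nearly real direction at each frequency. We absorb this direction into a holomorphic multiplier, constructed along a Brownian path. The direction is unknown in advance, but a nuclear norm constraint leaves room for one such direction and excludes two.

The constant $C$ produced by the proof is large, and we have not evaluated it. The results concern dynamic controllers and do not decide the existence of a static gain.

Section 2 formulates the problem. Section 3 studies complex matrices under real perturbations. Section 4 proves the main theorem and compares it with earlier work. Section 5 applies it to data-driven control, and Section 6 concludes.

### 1.1. Notation

Put $p=n+m$ and fix norms on $\mathbb R^n$ and $\mathbb R^p$. Row vectors carry the dual norms and real matrices the induced norms. A norm is *Euclidean* if it comes from an inner product. The *nuclear norm* $\|G\|_*$ is the infimum of $\sum_j\|v_j\|\|\varphi_j\|$ over all decompositions $G=\sum_jv_j\varphi_j$ into real columns times real rows. Thus
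$$\|G\|\le\|G\|_*,\qquad \|GY\|_*\le\|G\|_*\|Y\|,\qquad |\operatorname{tr}GY|\le\|G\|_*\|Y\|.$$

Real and imaginary parts are taken entrywise. For complex $Y$ we set $\|Y\|=\|\operatorname{Re}Y\|+\|\operatorname{Im}Y\|$, and likewise for $\|\cdot\|_*$. The inequalities above remain valid, and $\|zY\|\le\sqrt2|z|\|Y\|$ for $z\in\mathbb C$. The ordinary Euclidean and spectral norms are written $\|\cdot\|_2$. All constants in $O(\cdot)$ are universal.

## 2. Motivation

Consider the system
$$x(t+1)=A_sx(t)+B_su(t)+w(t),$$
with $x,w\in\mathbb R^n$, $u\in\mathbb R^m$ and unknown $(A_s,B_s)$. The matrices $X_-$, $U_-$ and $W_-$ collect the samples at times $0,\dots,T-1$, and $X_+$ collects the states at times $1,\dots,T$. We assume that $Z_-=\begin{bmatrix}X_-^\top&U_-^\top\end{bmatrix}^\top$ has full row rank. Given norms on $\mathbb R^T$ and $\mathbb R^n$, the unknown noise satisfies
$$\|W_-\|\le\varepsilon \tag{2.1}$$
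in the induced norm, where $\varepsilon>0$. This model includes the following cases.

1. *QMIs.* Two Euclidean norms give $W_-Q_1W_-^\top\le\varepsilon^2Q_2$ with $Q_1,Q_2>0$. After a known shift of $X_+$, this is the model of [1] with $\Phi_{22}<0$ and positive definite Schur complement.
2. *Individual sample bounds.* The $\ell_1$ norm on $\mathbb R^T$ gives exactly the condition $\|w(t)\|\le\varepsilon$ for all $t$.
3. *Entrywise bounds.* This is the previous case with the maximum norm on $\mathbb R^n$.

We identify $(A,B)$ with $\Theta=\begin{bmatrix}A&B\end{bmatrix}$. The compatible systems form the compact set
$$\Sigma(\varepsilon)=\{\Theta:\|X_+-\Theta Z_-\|\le\varepsilon\}.$$
A *controller* is a real system $x_c(t+1)=A_cx_c(t)+B_cx(t)$, $u(t)=C_cx_c(t)+D_cx(t)$ of any finite order. Its closed-loop matrix is
$$\mathcal A(\Theta)=\begin{bmatrix}A+BD_c&BC_c\\B_c&A_c\end{bmatrix}.$$
The controller *stabilizes* a set of systems if the spectral radius of $\mathcal A(\Theta)$ is less than $1$ throughout the set. It has *rate $\rho$* on the set if this radius is at most $\rho$.

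**Definition 2.1.** The data are *informative for stabilization at level $\varepsilon$* if some controller stabilizes $\Sigma(\varepsilon)$. They are *informative with rate $\rho$* at that level if some controller has rate $\rho$ on $\Sigma(\varepsilon)$.

By compactness, informative data are informative with some rate $\rho\in[\frac12,1)$. The next example shows how much a common Lyapunov function can cost.

**Example 2.2.** Let $A_s=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $B_s=\begin{bmatrix}0\\1\end{bmatrix}$ and $T=4$. For $\delta>0$, take the noise-free trajectory
$$u(t)=\tfrac12,\qquad x(t)=\bar x+\delta^{-1}A_s^t\begin{bmatrix}1\\0\end{bmatrix},\qquad \bar x=\tfrac14\begin{bmatrix}-1\\1\end{bmatrix},$$
and the noise model $W_-W_-^\top\le\varepsilon^2\operatorname{diag}(1,\delta^2)$.

These data are not informative for quadratic stabilization at level $1$. Indeed, put $\xi=(1,i)^\top$, so that $X_+^\top\xi-iX_-^\top\xi=iU_-^\top$. The Hermitian form of the leading $4\times4$ block of the LMI in [1, Thm. 5.1(a)], evaluated at $(\xi,i\xi)$, is at most $\|U_-\|_2^2-(1+\delta^2)<0$.

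Now fix any $\varepsilon\ge1$. The system $(A_s+\Delta_A,B_s+\Delta_B)$ is compatible exactly when
$$2\delta^{-2}\Delta_A\Delta_A^\top+(2\Delta_A\bar x+\Delta_B)(2\Delta_A\bar x+\Delta_B)^\top\le\varepsilon^2\operatorname{diag}(1,\delta^2).$$
As $\delta\to0$, this set shrinks to the segment $A=A_s$, $B=(b,1)^\top$, $|b|\le\varepsilon$. Apply $u=-kx_1$ with $k=1/(\varepsilon+1)$. On the segment the characteristic polynomial is $z^2+kbz+1-k$, whose roots have modulus $\sqrt{1-k}$. For small $\delta$, the data are therefore informative at level $\varepsilon$ with rate $\rho=1-k/4$. So quadratic stabilization loses an unbounded factor, of order $1/(1-\rho)$.

Up to a constant factor in the noise level, $\Sigma(\varepsilon)$ is a ball in an induced norm, as Section 5 shows. We therefore study the sets
$$\mathcal B_s=\{\hat\Theta+\Delta:\ \Delta\in\mathbb R^{n\times p},\ \|\Delta\|\le s\}.$$
From now on $\rho\in[\frac12,1)$, and
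$$\ell=1\ \text{ if both norms are Euclidean},\qquad \ell=\log\frac2{1-\rho}\ \text{ otherwise}. \tag{2.2}$$

## 3. Complex matrices under real perturbations

For $M\in\mathbb C^{p\times n}$ define
$$\mu(M)=\sup\{1/\|\Delta\|:\ \Delta\text{ real},\ \det(I-\Delta M)=0\},\qquad \nu(M)=\max|\varphi Mv|.$$
Here $\sup\emptyset=0$, and the maximum runs over real unit rows $\varphi$ and real unit columns $v$. If such a number $\varphi Mv$ is real and nonzero, the choice $\Delta=v\varphi/(\varphi Mv)$ gives
$$|\varphi Mv|\le\mu(M). \tag{3.1}$$
In particular, $\nu(M)\le\mu(M)$ for real $M$. For complex $M$, the number $\nu(M)$ can be arbitrarily larger.

### 3.1. A convex cone of robustly nonsingular pairs

Let $\mathcal C$ be the set of pairs $(\alpha,\beta)\in\mathbb C^{n\times n}\times\mathbb C^{p\times n}$ for which there exist $e>0$, $f\ge0$ and $\Lambda\in\mathbb R^{n\times n}$ with $\|\Lambda\|_*\le f$ and
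$$\|\operatorname{Re}\alpha-eI\|+\|\operatorname{Re}\beta\|\le\frac e{50},\qquad
\|\operatorname{Im}\alpha-fI+\Lambda\|+\|\operatorname{Im}\beta\|\le\frac{e+f}{50}.$$
This cone is convex and contains $(I,0)$.

**Lemma 3.1.** *If $(\alpha,\beta)\in\mathcal C$ and $\Delta$ is real with $\|\Delta\|\le1$, then $\alpha-\Delta\beta$ is nonsingular.*

*Proof.* Write $\alpha-\Delta\beta=R+iS$ with $R,S$ real. Then $\|R-eI\|\le e/50$ and $\|S-fI+\Lambda\|\le(e+f)/50$. In particular, $\|eR^{-1}-I\|\le1/49$.

Suppose that $R+iS$ is singular. Then $\Gamma=eR^{-1}S$ has eigenvalues $\pm ie$, so
$$e\le\|\Gamma\|\le\tfrac{50}{49}\big(2f+\tfrac{e+f}{50}\big).$$
Thus $f>0$ and $e\le2.11f$. It follows that $\Gamma=fI-\Lambda+E$ with
$$\|E\|\le\tfrac{e+f}{50}+\tfrac1{49}\|S\|\le0.11f.$$

The matrix $\Gamma$ has a real invariant plane on which its trace is zero. By the Kadets–Snobar theorem [16], every plane in a normed space is the range of a projection $Q$ with $\|Q\|\le\sqrt2$. Since $EQ$ has rank at most two,
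$$0=\operatorname{tr}\Gamma Q\ge2f-\sqrt2f-2\sqrt2\cdot0.11f>0.$$
This contradiction proves the lemma. ∎

### 3.2. The dominant direction

Next we show that a matrix with small $\mu$ and large $\nu$ is close to a complex multiple of a real matrix of rank one. The bounds on the imaginary parts are the essential point.

**Lemma 3.2.** *Let $\kappa>0$, $\mu(M)\le\kappa$ and $\nu(M)\ge10\kappa$. Choose real unit $\varphi,v$ such that $y_0=\varphi Mv$ has modulus $\nu(M)$. Put*
$$g=|\operatorname{Im}(1/y_0)|,\qquad \xi=Mv/y_0,\qquad \psi=\varphi M/y_0,\qquad D=M-y_0\xi\psi.$$
*Then $g>0$ and*
$$\|\operatorname{Im}\xi\|,\ \|\operatorname{Im}\psi\|\le3\kappa g,\qquad \|D\|=O(\kappa),\qquad\|\operatorname{Im}D\|=O(\kappa^2g).$$

*Proof.* By scaling, assume $\kappa=1$. Put $\tau=1/y_0$, so that $|\tau|\le1/10$. By (3.1), $g>0$. Take real unit $\varphi',v'$ and put $a=\varphi'\xi$, $b=\psi v'$ and $d=\varphi'Dv'$. Note that $|a|,|b|\le1$.

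For $\Delta=v(s\varphi+t\varphi')$ we have $\det(I-\Delta M)=y_0(\tau-s-ta)$. If $|\operatorname{Im}a|>3g$, this vanishes for some real $s,t$ with $|t|<1/3$ and $|s|<1/10+1/3$. That contradicts $\mu(M)\le1$, so $|\operatorname{Im}a|\le3g$. The perturbations $(sv+tv')\varphi$ give $|\operatorname{Im}b|\le3g$ in the same way.

Now consider
$$M_2=\begin{bmatrix}\varphi\\\varphi'\end{bmatrix}M\begin{bmatrix}v&v'\end{bmatrix}=\begin{bmatrix}y_0&y_0b\\y_0a&d+y_0ab\end{bmatrix}.$$
A real $2\times2$ matrix $\Xi$ induces the perturbation $\begin{bmatrix}v&v'\end{bmatrix}\Xi\begin{bmatrix}\varphi\\\varphi'\end{bmatrix}$, of norm at most $2\|\Xi\|_2$. Therefore
$$\det(I-\Xi M_2)\ne0\quad\text{whenever }\|\Xi\|_2<\tfrac12. \tag{3.2}$$

We claim that the smaller singular value of $M_2$ is at most $2$. Otherwise, choose $0\ne x\in\mathbb C^2$ such that $z=M_2x$ satisfies the quadratic equation $z^\top z=4x^\top x$. Since $\|z\|_2>2\|x\|_2$, the Gram matrix of $\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\end{bmatrix}$ exceeds four times that of $\begin{bmatrix}\operatorname{Re}x&\operatorname{Im}x\end{bmatrix}$ by a positive multiple of $I$. The real matrix $\Xi$ with $\Xi z=x$ then violates (3.2). This proves the claim. The larger singular value is at most $2|y_0|$, so $|d|=|\det M_2|/|y_0|\le4$.

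Finally, take $\Xi=\begin{bmatrix}s&t\\\pm t&0\end{bmatrix}$ with $0\le t\le1/10$. Then
$$\tau\det(I-\Xi M_2)=\tau-s-ta\mp tb\mp t^2d.$$
Choose $s$ to cancel the real part. Then $|s|\le0.34$ and $\|\Xi\|_2<1/2$. By (3.2), the imaginary part keeps the sign of $\operatorname{Im}\tau$ for all such $t$ and both signs. At $t=1/10$ this gives $|\operatorname{Im}d|\le160g$. Since $\varphi'$ and $v'$ were arbitrary, the lemma follows. ∎

### 3.3. A holomorphic choice of the dominant direction

Call $M$ *$\kappa$-admissible* if it is holomorphic on $|\lambda|<1/\rho$, is real for real $\lambda$, vanishes at $0$, and satisfies $\mu(M(\lambda))\le\kappa$ everywhere. The maximizing pair in Lemma 3.2 does not depend holomorphically on $\lambda$. The next lemma replaces it by objects that do. This step is the only source of the factor $\ell$.

**Lemma 3.3.** *For each $r\in(0,1)$ there is $c\in(0,r/40)$, depending only on $r$, with the following property. Let $M$ be $(c/\ell)$-admissible, and put*
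$$\mathcal U=\{\lambda:\ |\lambda|<\rho^{-2/3},\ \nu(M(\lambda))>r/4\}.$$
*There are holomorphic functions $y:\mathcal U\to\{\operatorname{Im}y>0\}$ and $\Pi:\mathcal U\to\mathbb C^{n\times n}$ such that, with $\gamma=|\operatorname{Im}(1/y)|$:*

*(a) $\frac12\nu(M)\le|y|\le2\nu(M)$ and $\|\operatorname{Re}\Pi\|_*\le1+r$;*

*(b) each of $\Pi$, $M/y$ and $M(I-\Pi)$ has norm at most $3$ and imaginary part of norm at most $r^2\gamma$.*

*Proof.* Let $\theta$ be a sufficiently small universal multiple of $r^2$. We take $c$ small in terms of $\theta$ and $r$, and put $\kappa=c/\ell$. At a point of $\mathcal U$, use the notation of Lemma 3.2 and put $\hat M=M/y_0=\xi\psi+D/y_0$. Then
$$g\le4/r,\qquad\|\operatorname{Re}\hat M\|=1,\qquad\|\operatorname{Im}\hat M\|=O(\kappa g). \tag{3.3}$$
Set $\omega=\theta\min\{g,1\}$. We first construct $G\in\mathbb C^{n\times p}$ such that, with $h=\operatorname{tr}G\hat M$,
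$$\|\operatorname{Re}G\|_*\le1+O(\theta),\quad\|\operatorname{Im}G\|_*=O(\omega),\quad h=1+O(\theta),\quad\operatorname{Im}h=O(\omega). \tag{3.4}$$
Up to sign, $G$ will be independent of $(\varphi,v)$ and locally holomorphic in $\lambda$.

*Arbitrary norms.* By (3.1), each function $\varphi'M(\lambda)v'$ with real unit $\varphi',v'$ omits the real numbers of modulus at least $1$. It therefore equals $2\zeta/(1+\zeta^2)$ for a holomorphic function $\zeta(\lambda)$ with values in the unit disk. Schwarz's lemma gives $|\zeta(\lambda)|\le\rho|\lambda|$. Hence $\varphi'Mv'=O((1-\rho)^{-1})$ on $|\lambda|\le\rho^{-3/4}$, and its derivative is $O((1-\rho)^{-2})$ on $|\lambda|\le\rho^{-2/3}$.

Take maximizing pairs $(\varphi_j,v_j)$, $j=1,\dots,J$, at the points of a sufficiently fine net of the latter disk. With $J=O((\theta r)^{-2}(1-\rho)^{-4})$ we obtain
$$\max_j|\varphi_jMv_j|\ge\nu(M)-\theta r/4\ge(1-\theta)\nu(M)\quad\text{on }\mathcal U.$$
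Let $q$ be the least positive even integer with $J^{1/q}\le1+\theta$. Then $q/\ell$ is bounded in terms of $r$. For small $c$, therefore, $q\kappa g\le\omega$.

Put $t_j=\varphi_j\hat Mv_j$ and $S=(\sum_j|t_j|^q)^{1/q}$, so that $|S-1|\le\theta$. Let $s_j=\pm|t_j|$ be the choice nearest to $t_j$. By (3.3), $t_j-s_j=O(\kappa g)$. For $k\in\{q-1,q\}$, Hölder's inequality gives
$$\sum_j|t_j^k-s_j^k|\le O(q\kappa g)\sum_j|t_j|^{k-1}=O(q\kappa g)S^k.$$
Thus $\sum_jt_j^q=S^q(1+O(q\kappa g))$. Its principal $q$th root satisfies $h=S(1+O(\kappa g))$, and $h^{q-1}=S^{q-1}(1+O(q\kappa g))$. Define
$$G=\sum_j(t_j/h)^{q-1}v_j\varphi_j.$$
Then $\operatorname{tr}G\hat M=h$. In nuclear norm, $G$ is within $O(q\kappa g)$ of the real matrix $\sum_j(s_j/S)^{q-1}v_j\varphi_j$, whose nuclear norm is at most $J^{1/q}$. This proves (3.4).

The number $y=y_0h$ is a $q$th root of the holomorphic function $\sum_j(\varphi_jMv_j)^q$, and $G=\sum_j(\varphi_jMv_j/y)^{q-1}v_j\varphi_j$. Take any real unit pair with $|\varphi'Mv'|\ge\nu(M)/2$. By (3.3), $y$ makes an angle $O(\kappa g)$ with the line $\mathbb R\,\varphi'Mv'$. Every root other than $\pm y$ makes an angle at least $\pi/q$ with that line. Keeping $(\varphi',v')$ fixed near a given point shows that, up to sign, $y$ and $G$ are locally holomorphic and independent of $(\varphi,v)$.

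*Euclidean norms.* Use orthonormal coordinates. The matrix $\operatorname{Re}\hat M$ has largest singular value $1$, with singular vectors $\varphi^\top$ and $v$. It is within $O(\kappa/r)$ of $\operatorname{Re}\xi\operatorname{Re}\psi$, so its other singular values are $O(\kappa/r)$.

Apply the Riesz projection formula on $|z-1|=1/2$, together with (3.3). It shows that $\hat M^\top\hat M$ has a simple dominant eigenvalue $h^2$, with $h=1+O(\kappa g)$ and spectral projection $E=vv^\top+O(\kappa g)$. Put
$$G=E\hat M^\top/h=v\varphi+O(\kappa g).$$
The error has rank at most two, so the estimate also holds in nuclear norm. Moreover $\operatorname{tr}G\hat M=h$, which gives (3.4). Finally, $G=EM^\top/y$, where $y^2=y_0^2h^2$ is the simple dominant eigenvalue of $M^\top M$ and $E$ is its spectral projection. Up to sign, $G$ is thus locally holomorphic and independent of $(\varphi,v)$.

*Conclusion in both cases.* Put $y=\operatorname{tr}GM=y_0h$ and $\Pi=GM/y=G\hat M/h$. Statement (a) follows from (3.3) and (3.4). Also $\gamma=g(1+O(\theta/r))>0$. Requiring $\operatorname{Im}y>0$ therefore fixes the sign of $y$, and $\Pi$ does not depend on that sign.

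Substituting $M=y_0\xi\psi+D$ and $y=y_0\psi G\xi+\operatorname{tr}GD$ gives
$$M(I-\Pi)=D+h^{-1}\big(\operatorname{tr}(GD)\,\xi\psi-\xi\psi GD-DG\xi\psi-DG(D/y_0)\big).$$
Each of $\xi$, $\psi$, $D$, $D/y_0$, $\hat M$, $h^{-1}$, $G$ and $\operatorname{tr}GD$ is $O(1)$ with imaginary part $O(\omega)$. Hence $\Pi$, $M/y$ and $M(I-\Pi)$ have imaginary parts $O(\omega)=O(\theta\gamma)$. The first two have norm at most $1+O(\theta)$, and the third is $O(\kappa)$. This proves (b). ∎

## 4. A convex condition for robust stabilization

### 4.1. Construction of a multiplier

We now multiply an admissible function by a holomorphic matrix $H$, so that $(H,MH)$ satisfies inequalities of the type defining $\mathcal C$. For a constant $K$ and $\sigma=\pm1$, let $\mathcal K_\sigma$ be the set of triples $(e,H,V)$ for which there exist $f\ge0$ and a real $\Lambda$ with
$$\begin{aligned}
\|\operatorname{Re}H-eI\|&\le e/200, &\|\operatorname{Re}V\|&\le Ke,\\
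\|\sigma\operatorname{Im}H-fI+\Lambda\|&\le(e+f)/200,\quad&\|\operatorname{Im}V\|&\le K(e+f),\\
\|\Lambda\|_*&\le f,& e+f&\le3.
\end{aligned}\tag{4.1}$$
Both sets are compact and convex, and complex conjugation interchanges them.

**Proposition 4.1.** *There are universal constants $c,K>0$ such that the following holds for every $(c/\ell)$-admissible $M$. On the disk $|\lambda|<R:=\rho^{-1/2}$ there exist a holomorphic function $H$ with real Taylor coefficients and a positive harmonic function $e$ with $e(0)\ge1/2$, such that*
$$\big(e(\lambda),H(\lambda),M(\lambda)H(\lambda)\big)\in\mathcal K_{+1}\quad\text{whenever }\operatorname{Im}\lambda\ge0.$$

*Proof.* Let $r\le1/4$ be a small universal constant. The constants in $O(\cdot)$ below do not depend on $r$. Take $c$, $\mathcal U$, $y$ and $\Pi$ from Lemma 3.3. By (3.1), $\mathcal U$ does not meet the real axis. Let $a=a(y(\lambda))$, where $a(\cdot)$ is the function of Lemma A.1, and put $\delta=10^{-4}$.

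*Step 1: local multipliers.* For $\sigma=\pm1$ and real matrices $Y_1,Y_2$ of norm $O(r)$, consider the holomorphic function on $\mathcal U$ given by
$$H_{\rm loc}=aI+\sigma i(1-a^2)(I-\Pi)+y^2a^3(Y_1+iaY_2). \tag{4.2}$$
We claim that, with $e=\operatorname{Re}a$,
$$(e,H_{\rm loc},MH_{\rm loc})\in\mathcal K_\sigma\quad\text{wherever }|y|\ge r. \tag{4.3}$$

Call a quantity *nearly real* if it is $O(1)$ and its imaginary part is $O(e)$. This property is preserved by sums and products. By Lemma A.1, $ia$ and $iya$ are nearly real, and $\gamma\le6e/r$. By Lemma 3.3, the matrices $\Pi$, $M/y$ and $M(I-\Pi)$ are then nearly real, with imaginary parts $O(re)$. Consequently
$$iMH_{\rm loc}=(iya)\frac My\big(I+y^2a^2(Y_1+iaY_2)\big)-\sigma(1-a^2)M(I-\Pi)$$
is nearly real. Put $f=\max\{1-e^2,0\}$, so that $1\le e+f\le3$. The two bounds on $V$ in (4.1) follow, with a universal $K$.

In the same way, the last term of (4.2) is $O(r)$ and has real part $O(re)$. The number $i(1-a^2)$ has real part of modulus at most $2\delta e$, and its imaginary part is within $3\delta$ of $f$. Take $\Lambda=f\operatorname{Re}\Pi/(1+r)$. Since $\|I-\operatorname{Re}\Pi\|\le3$, we get
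$$\|\operatorname{Re}H_{\rm loc}-eI\|\le(6\delta+O(r))e,\qquad\|\sigma\operatorname{Im}H_{\rm loc}-fI+\Lambda\|\le10\delta+O(r).$$
For small $r$ this proves (4.3).

*Step 2: gluing along a path.* Define $\varrho=\max\{|y|,r\}$ on $\mathcal U$ and $\varrho=r$ elsewhere. By Lemma 3.3(a), $\varrho$ is continuous on $|\lambda|\le R$. Let $\lambda_t$ be planar Brownian motion, started at $0$ and stopped at the first time $t_*$ with $|\lambda_t|=R$. We define a continuous process $H_t$, with $H_0=I$, that alternates between two phases.

- In a *resting phase*, $H_t$ is constant and $e_t=1$. The process starts in such a phase. The phase ends when $\varrho(\lambda_t)=2r$.
- In an *active phase*, $H_t=H_{\rm loc}(\lambda_t)$ and $e_t=\operatorname{Re}a(y(\lambda_t))$. The phase ends when $\varrho(\lambda_t)=r$.

At the start of an active phase, let $\sigma$ be the sign of $\operatorname{Im}\lambda_t$. This sign cannot change during the phase, because the path stays in $\mathcal U$. Choose $Y_1,Y_2$ at the same moment so that $H_t$ is continuous.

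We show by induction that $\|H_t-I\|\le r^3$ in every resting phase and that $Y_1,Y_2=O(r)$. Where $|y|\le2r$ we have $a=1+O(r^4)$, so the first two terms of (4.2) sum to $I+O(r^4)$. Let $y_1,a_1$ be the values at the start of an active phase. Continuity requires
$$y_1^2a_1^3(Y_1+ia_1Y_2)=Y$$
for a matrix $Y$ with $\|Y\|\le r^3+O(r^4)$. Since $|y_1|=2r$ and $\operatorname{Re}a_1$ is close to $1$, there is a unique real solution, and $Y_1,Y_2=O(r)$.

If the phase ends before $t_*$, with values $y_2,a_2$, then $|y_2|=r$. At that time the last term of (4.2) equals
$$\frac{y_2^2a_2^3}{y_1^2a_1^3}\,Y+iy_2^2a_2^3(a_2-a_1)Y_2.$$
Its norm is at most $\frac12\|Y\|+O(r^7)$. Hence $\|H_t-I\|\le r^3/2+O(r^4)\le r^3$, which closes the induction.

In a resting phase $\nu(M(\lambda_t))\le4r$. So $(e_t,H_t,M(\lambda_t)H_t)$ lies in both sets $\mathcal K_{\pm1}$, with $f=0$. Together with (4.3), this shows that the triple at time $t_*$ lies in $\mathcal K_\sigma$, where $\sigma$ is the sign of $\operatorname{Im}\lambda_{t_*}$.

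*Step 3: averaging over paths.* Almost surely there are finitely many phases, since $\varrho(\lambda_t)$ is uniformly continuous on $[0,t_*]$. Fix an integer $j\ge0$. During each phase, $H_t\lambda_t^j$ is a holomorphic function of $\lambda_t$ that is chosen at the start of the phase, and these functions are uniformly bounded along the path. The strong Markov property, optional stopping and dominated convergence give
$$\mathbb E[H_{t_*}]=I,\qquad\mathbb E[H_{t_*}\lambda_{t_*}^j]=0\quad(j\ge1).$$

The exit point is uniformly distributed on $|\lambda|=R$. Thus the bounded function $\mathbb E[H_{t_*}\mid\lambda_{t_*}=\lambda]$ has no Fourier coefficients of negative index. Its Poisson integral $H$ is holomorphic, and $H(0)=I$. Let $e$ be the Poisson integral of $\mathbb E[e_{t_*}\mid\lambda_{t_*}=\lambda]$.

By convexity, the boundary values of $(e,H,MH)$ lie almost everywhere in $\mathcal K_{+1}$ on the upper semicircle and in $\mathcal K_{-1}$ on the lower one. Replace $H(\lambda)$ by $\frac12(H(\lambda)+\overline{H(\bar\lambda)})$ and $e(\lambda)$ by $\frac12(e(\lambda)+e(\bar\lambda))$. These properties are preserved, and $H$ now has real coefficients.

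The first line of (4.1) and the bound $e\le3$ do not involve $\sigma$. By Poisson averaging they hold throughout the disk. At the origin they give $e(0)\ge200/201$. On the real diameter, $H$ and $MH$ are real, so the triple lies in $\mathcal K_{+1}$ with $f=0$.

The triple is therefore a bounded harmonic function on the upper half-disk whose boundary values lie almost everywhere in the closed convex set $\mathcal K_{+1}$. All its values lie in that set. ∎

### 4.2. The main theorem

Let $N\ge1$. The unknowns are real polynomial matrices $P(\lambda)=\sum_{k=0}^NP_k\lambda^k$ and $L(\lambda)=\sum_{k=0}^NL_k\lambda^k$, of sizes $n\times n$ and $m\times n$. Define
$$\beta(\lambda)=\lambda\begin{bmatrix}P(\lambda)\\L(\lambda)\end{bmatrix},\qquad\alpha(\lambda)=P(\lambda)-\hat\Theta\beta(\lambda).$$
The *program $\mathcal P_N$* requires that at each point $\lambda=\exp(i\pi k/(20N^2))$, $k=0,\dots,20N^2$, there are real $e_k,f_k,\Lambda_k$ with
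$$\begin{aligned}
\|\operatorname{Re}\alpha-e_kI\|+\|\operatorname{Re}\beta\|+1&\le e_k/50,\\
\|\operatorname{Im}\alpha-f_kI+\Lambda_k\|+\|\operatorname{Im}\beta\|+1&\le(e_k+f_k)/50,\\
\|\Lambda_k\|_*\le f_k,\qquad e_k+f_k&\le N.
\end{aligned}\tag{4.4}$$
These constraints are jointly convex in all unknowns.

**Theorem 4.2.** *There is a universal constant $C$ such that the following statements hold for all dimensions, all norms and all $\hat\Theta$.*

*(a) If $(P,L)$ solves $\mathcal P_N$, then $P_0$ is nonsingular and the controller*
$$\sum_{k=0}^NP_k\,\eta(t-k)=x(t),\qquad u(t)=\sum_{k=0}^NL_k\,\eta(t-k), \tag{4.5}$$
*of order $nN$, stabilizes $\mathcal B_1$.*

*(b) Let $\rho\in[\frac12,1)$ and let $\ell$ be as in (2.2). If some controller has rate $\rho$ on $\mathcal B_{C\ell}$, then $\mathcal P_N$ is feasible for every*
$$N\ge\frac C{1-\rho}\log\frac{2+\chi}{1-\rho},\qquad\text{where }\chi=\left\|\begin{bmatrix}I_n&0\end{bmatrix}\right\|. \tag{4.6}$$

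*Proof.* (a) At the grid points and their conjugates, $\|\alpha\|+\|\beta\|\le3N$. Every point of the unit circle is within angle $\pi/(40N^2)$ of one of these points. Apply Bernstein's inequality, which extends to vector-valued trigonometric polynomials by composing with linear functionals. Since the degree is at most $N+1$, the pair $(\alpha,\beta)$ varies over such an angle by at most $0.16/N$ times its maximal norm. That maximum is therefore at most $4N$, and the variation is less than $1$. Hence $(\alpha,\beta)\in\mathcal C$ on the closed upper semicircle.

Let $\begin{bmatrix}A&B\end{bmatrix}=\hat\Theta+\Delta\in\mathcal B_1$. For $s\in[0,1]$, consider the real polynomial
$$\det\big((1-s)I+s(\alpha-\Delta\beta)\big).$$
By convexity of $\mathcal C$, Lemma 3.1 and conjugation, it has no zeros on the unit circle. Its number of zeros in the disk is thus independent of $s$, and it is zero for $s=0$. Consequently
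$$\alpha-\Delta\beta=P-\lambda(AP+BL)$$
is nonsingular for $|\lambda|\le1$. In particular, $P_0$ is nonsingular. In the coordinates $\eta(t),\dots,\eta(t-N)$, the closed loop is
$$\sum_kP_k\,\eta(t+1-k)=\sum_k(AP_k+BL_k)\,\eta(t-k).$$
Its nonzero eigenvalues are the reciprocals of the zeros of $\det(\alpha-\Delta\beta)$, so it is stable.

(b) Let $c,K$ be as in Proposition 4.1, and take $C\ge200K/c$. For the given controller put
$$\Psi(\lambda)=\begin{bmatrix}I&0\\D_c&C_c\end{bmatrix}\big(I-\lambda\mathcal A(\hat\Theta)\big)^{-1}\begin{bmatrix}I\\0\end{bmatrix}.$$
This function is holomorphic for $|\lambda|<1/\rho$ and satisfies $\big(\begin{bmatrix}I&0\end{bmatrix}-\lambda\hat\Theta\big)\Psi=I$. Moreover,
$$\det\big(I-\lambda\mathcal A(\hat\Theta+\Delta)\big)=\det\big(I-\lambda\mathcal A(\hat\Theta)\big)\det(I-\lambda\Delta\Psi).$$
The rate assumption gives $\mu(\lambda\Psi)\le1/(C\ell)$ for $|\lambda|<1/\rho$. Thus $M=200K\lambda\Psi$ is $(c/\ell)$-admissible. Take $H$ and $e$ from Proposition 4.1, and set
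$$\begin{bmatrix}P^\infty\\L^\infty\end{bmatrix}=\frac N3\Psi H,\qquad\text{so that}\qquad\alpha^\infty=\frac N3H,\qquad\beta^\infty=\frac N3\cdot\frac{MH}{200K}.$$

Multiply the variables $e,f,\Lambda$ in (4.1) by $N/3$. On the upper unit semicircle, $(\alpha^\infty,\beta^\infty)$ then satisfies (4.4) without the terms $+1$ and with $100$ in place of $50$. Harnack's inequality gives
$$e\ge\frac{R-1}{2(R+1)}\ge\frac{1-\rho}{10}\quad\text{on }|\lambda|=1.$$
If $N\ge6000/(1-\rho)$, the first two lines of (4.4) therefore hold with $+2$ in place of $+1$.

Let $P,L$ be the Taylor polynomials of $P^\infty,L^\infty$ of degree $N$. Then $\beta$ is the Taylor polynomial of $\beta^\infty$ of degree $N+1$. The polynomial $\alpha$ is that of $\alpha^\infty$, minus $\lambda^{N+1}\begin{bmatrix}I&0\end{bmatrix}\beta^\infty_{N+2}$. Since $H$ and $MH$ are $O(1)$ on $|\lambda|<R$, the $k$th Taylor coefficients of $\alpha^\infty$ and $\beta^\infty$ are $O(NR^{-k})$. On the unit circle this gives
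$$\|\alpha-\alpha^\infty\|+\|\beta-\beta^\infty\|=O\Big(\frac{(1+\chi)N\rho^{N/2}}{1-\rho}\Big).$$
Under (4.6) with $C$ large, this error is at most $1$. Hence $(P,L)$ solves $\mathcal P_N$. ∎

### 4.3. Comparison with related work

*Rank-one uncertainty.* Rantzer and Megretski [6] convexify robust synthesis for real perturbations of rank one by multiplying the closed loop by a scalar function. Their result is exact. The idea of absorbing a multiplier into the design variables is theirs. Theorem 4.2 carries it to matrix balls of any size, at the cost of the factor $C\ell$.

*Real stability radii.* For Euclidean norms, Qiu et al. [7] give a formula for $\mu(M)$, which solves the analysis problem for a given controller. The Gram matrix argument in Lemma 3.2 belongs to that theory. The synthesis methods in [9, 10] search locally over nonconvex sets.

*Sufficient convex conditions.* Positivity conditions on polynomial matrices [11] and small-gain conditions on closed-loop responses [12] use design variables similar to ours. Small-gain conditions also cover complex perturbations. They therefore fail at level $1$ in Example 2.2, where $b=-i$ makes the eigenvalue $i$ uncontrollable. The data-based conditions of [4] allow parameter-dependent Lyapunov functions, and those of [5] treat individual sample bounds. Both are sufficient conditions.

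*Nonlinear controllers.* Every compact set of stabilizable systems can be stabilized by one nonlinear dynamic feedback [13]. This is false for LTI controllers, which are the class considered here.

*Holomorphic martingales.* Constructing holomorphic functions by stopping Brownian motion and conditioning on its exit point is a technique of Varopoulos [14]; see also [15].

## 5. Applications to data-driven control

### 5.1. Informativity for stabilization

Choose any $\hat\Theta\in\Sigma(\varepsilon)$. Give $\mathbb R^n$ the norm used in (2.1), and give $\mathbb R^p$ the norm
$$\|z\|=2\varepsilon\min\{\|g\|:\ g\in\mathbb R^T,\ Z_-g=z\}. \tag{5.1}$$

**Theorem 5.1.** *Let $Z_-$ have full row rank, let the noise satisfy (2.1), and form $\mathcal P_N$ with the norm (5.1). There is a universal constant $C'$ such that the following statements hold.*

*(a) If $\mathcal P_N$ is feasible, then the data are informative for stabilization at level $\varepsilon$, and (4.5) stabilizes $\Sigma(\varepsilon)$.*

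*(b) If the data are informative with rate $\rho\in[\frac12,1)$ at level $C'\ell\varepsilon$, then $\mathcal P_N$ is feasible for all $N$ satisfying (4.6) with $\chi=\|X_-\|/(2\varepsilon)$.*

*(c) Suppose that (2.1) is a QMI, that is, both of its norms are Euclidean. If the data are informative for stabilization at level $C'\varepsilon$, then $\mathcal P_N$ is feasible for all large $N$.*

*Proof.* With the norm (5.1) we have $\|\Delta\|=\|\Delta Z_-\|/(2\varepsilon)$. The triangle inequality gives
$$\Sigma(\varepsilon)\subseteq\mathcal B_1,\qquad\mathcal B_s\subseteq\Sigma\big((2s+1)\varepsilon\big).$$
Statements (a) and (b) follow from Theorem 4.2 with $C'=2C+1$. In (c), the norm (5.1) is Euclidean, so $\ell=1$. A rate $\rho<1$ exists by compactness, and (b) applies. ∎

### 5.2. Reduction to linear matrix inequalities

The program $\mathcal P_N$ is convex, but an induced norm can be hard to evaluate. For the following models, it can be replaced by a semidefinite bound.

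**Corollary 5.2.** *In each case below there is a system of LMIs, of size polynomial in $N$ and the dimensions (including $T$), whose solutions solve $\mathcal P_N$. It is feasible under the stated condition, for $\rho\in[\frac12,1)$ and $N$ satisfying (4.6). The constant $C''$ is universal, and (a) and (b) assume that $Z_-$ has full row rank.*

*(a) QMI noise as in Section 2: the data are informative with rate $\rho$ at level $C''\varepsilon$.*

*(b) Individual sample bounds in a Euclidean norm or the maximum norm: the data are informative with rate $\rho$ at level $C''\varepsilon\log T\,\log\frac2{1-\rho}$.*

*(c) Interval systems $|\Theta_{ij}-\hat\Theta_{ij}|\le a_ib_j$ with $a_i,b_j>0$: some controller has rate $\rho$ when all widths are multiplied by $C''\log\frac2{1-\rho}$.*

*Proof.* For Euclidean norms, the induced and nuclear norms have LMI representations. This gives (a).

For the maximum norm on $\mathbb R^n$, the induced norm of a square matrix is its largest absolute row sum, and $\|\Lambda\|_*=\sum_j\max_i|\Lambda_{ij}|$. After diagonal scaling, case (c) has the maximum norm on $\mathbb R^n$ and the $\ell_1$ norm on $\mathbb R^p$. In (b) and (c) it therefore remains to bound $\|Y\|=\max\varphi Yv$ for $Y\in\mathbb R^{p\times n}$.

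This maximum has the form
$$\max\{x^\top Qx:\ x^\top Q_jx\le1,\ j=1,\dots,k\},$$
where $x=(\varphi^\top,v)$, the matrix $Q$ is linear in $Y$, each $Q_j\ge0$, and $\sum_jQ_j>0$. In (b) the constraint on $\varphi$ is $\|\varphi Z_-\|_\infty\le2\varepsilon$, so $k\le n+T\le2T$. The maximum is bounded above by
$$\min\Big\{\sum_js_j:\ s_j\ge0,\ \sum_js_jQ_j\ge Q\Big\}.$$
This bound exceeds the maximum by a factor of at most $2\log(2k^2)$ [17]. In (c), Grothendieck's inequality gives a factor less than $2$ [18].

Call this factor $\vartheta$, and use the bound for $\|\operatorname{Re}\beta\|$ and $\|\operatorname{Im}\beta\|$ in (4.4). Every solution of the resulting LMIs solves $\mathcal P_N$. For feasibility, apply Theorem 4.2(b) with the norm on $\mathbb R^p$ multiplied by $\vartheta$. This enlarges the balls $\mathcal B_s$ by the factor $\vartheta$ and does not increase $\chi$. The inclusions in the proof of Theorem 5.1 complete case (b). ∎

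## 6. Conclusions

We have shown that stabilization of an induced-norm ball of real systems by LTI dynamic state feedback is captured by one convex program, up to a factor that is independent of the dimensions (Theorem 4.2). The factor is a universal constant for Euclidean norms. For other norms it is logarithmic in $1/(1-\rho)$, where $\rho$ is the rate of the competing controller. For data of full row rank, this gives informativity conditions without a common Lyapunov function (Theorem 5.1). It also gives LMI designs for QMIs, sample bounds and interval systems with product-form widths (Corollary 5.2).

Several questions remain. The constants should be reduced before the program is used numerically. We do not know whether the logarithm is necessary for non-Euclidean norms, or whether the size of the program can be made polynomial in $\log(1/(1-\rho))$. Performance specifications and rank-deficient data are also left for future work.

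## Appendix A. A fact from function theory

The map $y=2\zeta/(1+\zeta^2)$ sends the unit disk conformally onto $\mathcal S=\mathbb C\setminus\{y\in\mathbb R:|y|\ge1\}$.

**Lemma A.1.** *Let $\delta=10^{-4}$. There is a holomorphic function $a$ on $\mathcal S$ such that:*

*(a) $0<\operatorname{Re}a<1+\delta$ and $|\operatorname{Im}a|<\delta$, and $a=1+O(|y|^4)$ for $|y|\le1/2$;*

*(b) $|\operatorname{Im}(1/y)|\le6\operatorname{Re}a/r$ whenever $0<r<1$ and $|y|\ge r$;*

*(c) $ya=O(1)$ and $\operatorname{Re}(ya)=O(\operatorname{Re}a)$.*

*Proof.* Let $F$ map the unit disk conformally onto the rectangle in (a), with $F(0)=1$ and $F'(0)<0$. By symmetry, $F$ is real on the real diameter, and $F(1)=0$. By Schwarz reflection, $F$ extends holomorphically to a neighborhood of $1$, where it is purely imaginary on the circle.

Put $a=F(\zeta^4)$. Then (a) holds, and Harnack's inequality gives
$$\operatorname{Re}a\ge\frac{1-|\zeta|^4}{1+|\zeta|^4}\ge\frac{1-|\zeta|}2. \tag{A.1}$$
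If $|y|\ge r$, then $|\zeta|\ge r/3$. Since $1/y=(\zeta+1/\zeta)/2$, we have $|\operatorname{Im}(1/y)|\le(1-|\zeta|)/|\zeta|$. Together with (A.1), this proves (b).

Near $\zeta=\pm i$, the zero of $a$ cancels the simple pole of $y$. So $ya$ extends holomorphically there and is purely imaginary on the circle. It is thus bounded near these points, with real part $O(1-|\zeta|)$. Away from $\pm i$, the function $y$ is bounded and
$$\operatorname{Im}y=\frac{2(1-|\zeta|^2)\operatorname{Im}\zeta}{|1+\zeta^2|^2}=O(1-|\zeta|).$$
In both regions, (c) now follows from (A.1). ∎
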